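\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\newtheorem{note}{Note}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\form}[2]{\langle #1|#2|#1\rangle}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\ver}{\mathbf{V}}
\newcommand{\prov}{\mathbf{P}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\negl}{\mathrm{negl}}

\title{A Short Proof of Adversarial Robustness in the Quantum Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that is accurate on a distribution may fail when an adversary supplies its inputs. Barooti, G{\l}uch and Urbanke showed that a learner with a good generative model can force an adversary who holds quantum samples to supply inputs from nearly the right distribution. We give a short, self-contained proof of their theorem for all three of their verifiers: quantum, constant memory and classical. It rests on one inequality, which bounds the squared Hellinger distance by an energy for every state, and on an encoding that lets this energy be estimated by measuring all qubits in the same basis. We need no swap test, no description of low-energy states and no reduction to $2$-local Hamiltonians. The only result we quote is Bernstein's inequality. The simpler proof also gives more: the error $O(\eta^{1/4})$ improves to $O(\eta)$, and the classical verifier no longer needs a prover that wins with probability one.
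\end{abstract}

\section{Introduction}\label{sec:intro}

Small, deliberate changes to an input can mislead an otherwise accurate classifier \citep{szegedy}. Most defenses begin by limiting the changes that the adversary may make. \citet{bgu}, henceforth BGU, impose no such limit. In their model the adversary receives quantum samples of the true distribution $\dist$, in the spirit of \citet{bj}, and must convince the learner that the inputs it passes on are distributed almost like $\dist$. Their main theorem says that this is possible if the learner knows a circuit whose output distribution is close to $\dist$ in Hellinger distance. Adversarial robustness thereby reduces to generative modelling and robustness to a small distributional shift. A later version \citep{gbu} applies the protocol to the classification of arbitrary test examples. Our statement numbers refer to the version of December 2021.

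The proof of BGU starts from a swap test. It shows that pure low-energy states of the associated Kitaev Hamiltonian behave like history states. It then passes to mixed states by Markov's inequality and total variation distance, which costs a fourth root. For the classical verifier it needs the same analysis for a $2$-local $XX$--$ZZ$ Hamiltonian, which is omitted there, and it quotes the soundness of the measurement protocol of \citet{mahadev}.

The closest other work is on classical verification of quantum sampling. \citet{cllw} combine a spectral gap for a history Hamiltonian with Mahadev's protocol. \citet{kmsw} combine it with compiled nonlocal games and a Gowers--Hatami theorem. \citet{kkr} achieve negligible error, and \citet{mantri} needs only a random oracle. These results allow provers that correlate their rounds, but their honest prover runs the circuit itself. Here the honest state comes from nature and is at distance $\eta$ from the circuit's output. The verifier must accept this state, return its samples undistorted, and still certify Hellinger distance $O(\eta)$.

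Our proof has two simplifying steps. The first is to run the learner's circuit backwards and bound the Hellinger distance directly by the energy of the resulting history Hamiltonian (Lemma~\ref{lem:energy}). The bound holds for all vectors, entangled or not, so mixed states need no separate argument. The second is to let the clock remember a few data bits (Lemma~\ref{lem:bases}). On legal strings the Hamiltonian is then exactly a $Z$-diagonal part plus an $X$-diagonal part, and one protocol serves both the constant memory verifier and the classical verifier.

The other ideas are known, and we prove the forms we use. Lemma~\ref{lem:hellinger} is a form of the monotonicity of fidelity. Hiding a sample among tests follows \citet{hm} and \citet{zh}, and \citet{lzh} allow some tests to fail. History states and one-hot clocks come from \citet{feynman} and \citet{ksv}, and their use in verification from \citet{fhm}. Summing propagation errors along the clock is standard and also occurs in BGU. The extra qubit that makes gates real goes back to \citet{bv}. Hamiltonians diagonal in two bases were obtained by \citet{bl}, using perturbative gadgets, and by \citet{mn}. Finally, the measurement protocol and the two reductions in Lemma~\ref{lem:extract} are Mahadev's, in the variant with only two-to-one functions from the lecture notes of \citet{vidick}; see also \citet{gknv}.

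\section{Preliminaries}\label{sec:prelim}

The Hellinger distance between distributions on $\{0,1\}^n$ is the metric $d_H(\mathcal P,\mathcal Q)=\|\sqrt{\mathcal P}-\sqrt{\mathcal Q}\|_2/\sqrt2$. It is at most $1$, and $1-d_H^2(\mathcal P,\mathcal Q)=\sum_x\sqrt{\mathcal P(x)\mathcal Q(x)}$. A quantum sample of $\dist$ is the state $\psi_\dist=\sum_x\sqrt{\dist(x)}\ket x$.

Vectors need not be normalized. They may include an environment register, on which our operators act as the identity, so a mixed state is represented by a purification. For $\phi=\sum_{x\in\{0,1\}^n}\ket x\otimes\phi^x$ we let $\dist_\phi(x)=\|\phi^x\|^2/\|\phi\|^2$ be the distribution of its first $n$ qubits in the $Z$ basis. For a bit string $a$, the operator $\sigma_X(a)$ maps $\ket u$ to $\ket{u\oplus a}$.

Throughout, $C$ is a circuit on $n$ qubits with $T\ge1$ gates, each an arbitrary unitary on $O(1)$ qubits, and $\dist_C$ is the distribution of $C\ket{0^n}$. For $\phi=0$ we set $\dist_\phi=\dist_C$. We fix $\eta,\delta\in(0,\frac13)$ and a number of samples $K\ge1$. Logarithms are natural, and $\kappa$ is a sufficiently large constant.

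\begin{note}
BGU take $C\ket{0^n}=\psi_{\dist_C}$ (see their Section 3 and the proof of their Lemma 1), and so do we. Only completeness uses this. In general $C\ket{0^n}=\Phi\psi_{\dist_C}$ for a diagonal unitary $\Phi$. All our results then hold if the honest prover first applies $\Phi$ to each quantum sample, with the cost of $\Phi$ added to its running time.
\end{note}

\begin{fact}[Bernstein's inequality; see \citealp{blm}]\label{fact:bernstein}
Let $Y_1,\dots,Y_M$ be i.i.d.\ with mean $\mu$, variance at most $v$, and $|Y_j-\mu|\le b$. For every $s>0$,
\[
\Prob\Big[\Big|\frac1M\sum_jY_j-\mu\Big|>s\Big]\le2\exp\Big(-\frac{Ms^2}{2v+2bs/3}\Big).
\]
\end{fact}

\section{Overview}\label{sec:overview}

\paragraph{Model.} The learner is a verifier $\ver$ and the adversary is a prover $\prov$. Both know $C$ and a bound $\eta\ge d_H(\dist,\dist_C)$. The honest prover receives one copy of $\psi_\dist$ per round and knows nothing else about $\dist$. At the end, $\ver$ rejects or outputs a list $S$ of $n$-bit strings. Statements about the distribution of $S$ are conditioned on acceptance and on $|S|$. A prover is \emph{i.i.d.} if it runs an independent copy of the same strategy in each round. As in BGU, the prover is assumed to be i.i.d.\ except against the fully quantum verifier. Against the classical verifier it must also run in quantum polynomial time (QPT), and we assume a claw-free family (Definition~\ref{def:claw}).

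\begin{theorem}[Informal]\label{thm:main}
For every circuit $C$ and each of the three verifiers there is a protocol with the following properties whenever $d_H(\dist,\dist_C)\le\eta$. The honest prover is accepted with high probability, and its samples are i.i.d.\ from $\dist$. For any i.i.d.\ prover accepted with probability at least $\frac23$, the samples are i.i.d.\ from a distribution $\dist^A$ with
\[
d_H(\dist^A,\dist)\le6\eta.
\]
\end{theorem}

With $\eta\approx d_H(\dist,\dist_C)$, as BGU assume, this is their Theorem 1. It follows by the triangle inequality from Theorems~\ref{thm:quantum}, \ref{thm:memory} and \ref{thm:classical}, which give $d_H(\dist^A,\dist_C)\le5\eta$.

\paragraph{Quantum Verifier.} The verifier tests a state by applying $C^\dagger$ and checking for $0^n$. The probability of failing this test is at least the squared Hellinger distance from $\dist_C$. For a quantum sample it is at most twice that.

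\paragraph{Constant Memory Quantum Verifier.} The prover sends a history state of this test. An energy takes the place of the failure probability and obeys the same two bounds up to a constant. The samples are read at time zero.

\paragraph{Classical Verifier.} The previous verifier only ever measures all qubits in $Z$ or all qubits in $X$. Claw-free functions let it hand these two measurements to the prover.

\paragraph{Discussion.} The table matches the formal statements of BGU with ours. Each entry gives the bound on $d_H(\dist^A,\dist_C)$, followed by the number of rounds up to a factor $O(\log(1/\delta))$.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Setting (theorems in BGU) & BGU & This paper\\
\midrule
Quantum, pure states (2) & $O(\eta)$;\ \ $K/\eta^2$ & $3\eta$;\ \ $K+1/\eta^2$\\
Quantum, non-i.i.d., $K=1$ (3) & $O(\eta^{1/4})$;\ \ $1/\eta^2$ & $3\eta$;\ \ $1/\eta^2$\\
Quantum, mixed states (4) & $O(\eta^{1/4})$;\ \ $K/\eta^2$ & $3\eta$;\ \ $K+1/\eta^2$\\
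Constant memory (5) & $O(\eta^{1/4})$;\ \ $K(n+T)^5/\eta^4$ & $5\eta$;\ \ $KT+T^5/\eta^4$\\
Classical (7--9) & $O(\eta^{1/4})$;\ \ $K\,\mathrm{poly}(n,T)/\eta^4$ & $5\eta$;\ \ $KT+T^6/\eta^4$\\
\bottomrule
\end{tabular}
\end{center}

In the last row BGU assume that the prover passes the preimage checks with probability one. We do not need this assumption.

\section{Adversarial Robustness Protocols}

\subsection{Quantum Verifier}\label{sec:quantum}

\begin{lemma}\label{lem:hellinger}
For all vectors $\phi,\chi$ we have $\|\phi\|\,d_H(\dist_\phi,\dist_\chi)\le\|\phi-\chi\|$.
\end{lemma}

\begin{proof}
Let $F=1-d_H^2(\dist_\phi,\dist_\chi)\in[0,1]$. Then
\[
\|\phi-\chi\|^2\ge\sum_x\big(\|\phi^x\|-\|\chi^x\|\big)^2
=\|\phi\|^2-2F\|\phi\|\|\chi\|+\|\chi\|^2
\ge(1-F^2)\|\phi\|^2\ge(1-F)\|\phi\|^2.\qedhere
\]
\end{proof}

Let $Q=I-\ket{0^n}\bra{0^n}$. For any $\phi$, the vector $\chi=C(I-Q)C^\dagger\phi$ is $C\ket{0^n}$ tensored with a vector of the environment, so $\dist_\chi=\dist_C$. Lemma~\ref{lem:hellinger} gives the first bound below. The second follows from $\bra{0^n}C^\dagger\ket{\psi_\dist}=1-d_H^2(\dist,\dist_C)$.
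\begin{equation}\label{eq:test}
\|\phi\|\,d_H(\dist_\phi,\dist_C)\le\|QC^\dagger\phi\|,
\qquad
\|QC^\dagger\psi_\dist\|^2\le2d_H^2(\dist,\dist_C).
\end{equation}

\begin{protocol}\label{prot:quantum}
Let $M=\lceil\kappa\eta^{-2}\log(1/\delta)\rceil$. In each of $M+K$ rounds $\prov$ sends $n$ qubits. In secret, $\ver$ picks distinct rounds $J_1,\dots,J_K$ uniformly at random. It measures round $J_k$ in the $Z$ basis to get $x_k$. It \emph{tests} every other round by applying $C^\dagger$ and measuring, and the test fails if the outcome is not $0^n$. If more than $3\eta^2M$ tests fail, $\ver$ rejects. Otherwise it outputs $S=(x_1,\dots,x_K)$.
\end{protocol}

\begin{theorem}[Quantum Verifier]\label{thm:quantum}
Protocol~\ref{prot:quantum} has the following properties.
\begin{itemize}
\item (Completeness) If $d_H(\dist,\dist_C)\le\eta$, the prover that forwards $\psi_\dist$ is accepted with probability at least $1-\delta$, and $S$ is i.i.d.\ from $\dist$.
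\item (Soundness) Let $\prov$ be any prover accepted with probability at least $\frac23$. Its messages may be mixed and entangled across rounds. Conditioned on acceptance, each $x_k$ has a distribution $\dist^A$ with $d_H(\dist^A,\dist_C)\le3\eta$. If $\prov$ is i.i.d., then $S$ is i.i.d.\ from $\dist^A$.
\end{itemize}
\end{theorem}

\begin{proof}
For an i.i.d.\ prover, the samples are i.i.d.\ and independent of the tests.

\emph{Completeness.} By \eqref{eq:test}, each test fails with probability at most $2\eta^2$. Apply Fact~\ref{fact:bernstein} with $v=2\eta^2$, $b=1$ and $s=\eta^2$.

\emph{Soundness.} Since $\ver$ sends nothing, the strategy of $\prov$ is a state on $M+K$ registers. Fix $k$, condition on the positions of the other samples, and imagine that round $J_k$ is tested too. All $M+1$ remaining rounds are then tested, so $J_k$ is uniform among them and independent of the set of failures. If $\ver$ accepts and round $J_k$ fails, this set has at most $3\eta^2M+1$ elements and contains $J_k$. Hence
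\[
\Prob[\ver\text{ accepts and round }J_k\text{ fails}]\le\frac{3\eta^2M+1}{M+1}\le4\eta^2.
\]
So the state of round $J_k$, conditioned on acceptance, fails the test with probability at most $6\eta^2$. Applying \eqref{eq:test} to its purification gives $d_H(\dist^A,\dist_C)\le\sqrt6\,\eta$.
\end{proof}

\subsection{Constant Memory Quantum Verifier}\label{sec:memory}

\subsubsection{Circuit-to-Hamiltonian Reduction}

We first make the gates real. Add one qubit, let $\ket{{\pm}i}=(\ket0\pm i\ket1)/\sqrt2$, and replace each gate $U$ of $C^\dagger$ by
\[
U\otimes\ket{{+}i}\bra{{+}i}+\overline U\otimes\ket{{-}i}\bra{{-}i}.
\]
This unitary is real, since it equals its complex conjugate. Call the new gates $G_1,\dots,G_T$, and let $G=G_T\cdots G_1$. For any $\phi$, the vector $\chi=G^\dagger(I-Q)G\phi$ has the form $C\ket{0^n}\ket{{+}i}\xi+\overline C\ket{0^n}\ket{{-}i}\xi'$, so again $\dist_\chi=\dist_C$. Thus \eqref{eq:test} becomes
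\begin{equation}\label{eq:realtest}
\|\phi\|\,d_H(\dist_\phi,\dist_C)\le\|QG\phi\|,
\qquad
\|QG(\psi_\dist\otimes\ket{{+}i})\|^2\le2d_H^2(\dist,\dist_C).
\end{equation}

Now add a clock. For $\phi=\sum_{t=0}^T\ket t\otimes\phi_t$, define the real symmetric matrix $H$ by
\begin{equation}\label{eq:H}
\form\phi H=(T+1)\Big(\|Q\phi_T\|^2+T\sum_{t=1}^T\|\phi_t-G_t\phi_{t-1}\|^2\Big).
\end{equation}
The \emph{history state} of $\dist$ is the unit vector with $\phi_t=G_t\cdots G_1(\psi_\dist\otimes\ket{{+}i})/\sqrt{T+1}$. It can be prepared efficiently from one copy of $\psi_\dist$ by applying the gates controlled on the clock. By \eqref{eq:realtest}, its energy is at most $2d_H^2(\dist,\dist_C)$. The next lemma is the converse bound.

\begin{lemma}[Energy Bounds Distance]\label{lem:energy}
Every vector $\phi$ satisfies $\|\phi\|^2\,d_H^2(\dist_{\phi_0},\dist_C)\le5\form\phi H$.
\end{lemma}

\begin{proof}
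Let $h=d_H(\dist_{\phi_0},\dist_C)\le1$ and $\Delta=\sum_{t=1}^T\|\phi_t-G_t\phi_{t-1}\|$. The triangle inequality gives $\|\phi_t-G_t\cdots G_1\phi_0\|\le\Delta$ for every $t$. In particular $\|\phi_t\|\le\|\phi_0\|+\Delta$. Using \eqref{eq:realtest},
\[
\frac{h\|\phi\|}{\sqrt{T+1}}\le h\|\phi_0\|+\Delta\le\|QG\phi_0\|+\Delta\le\|Q\phi_T\|+2\Delta.
\]
By Cauchy--Schwarz, the square of the right side is at most $5(\|Q\phi_T\|^2+\Delta^2)$, and $\Delta^2\le T\sum_t\|\phi_t-G_t\phi_{t-1}\|^2$.
\end{proof}

\paragraph{Encoding the clock.} The \emph{label} of a basis state $\ket{t,x}$, where $x\in\{0,1\}^{n+1}$, consists of the time $t$ and the bits of $x$ on which $G_t$ or $G_{t+1}$ acts. (At times $0$ and $T$ only one of these gates exists.) There are $O(T)$ labels. We reserve one qubit for each label and encode $(t,x)$ as
\[
(\text{indicator vector of the label of }(t,x),\ x)\in\{0,1\}^m,\qquad m=O(n+T).
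\]
Strings of this form are \emph{legal}, as are vectors supported on them. We identify $\ket{t,x}$ with its encoding, which is efficient to compute and to invert. Let $H_Z$ be the diagonal operator with entries $h_Z(u)=\form uH$ for legal $u$ and $h_Z(u)=0$ otherwise. These entries are $O(T^2)$.

\begin{lemma}[Two Bases]\label{lem:bases}
There is an efficiently computable operator $H_X=\sum_ac_a\sigma_X(a)$, with $O(T)$ real coefficients of size $O(T^2)$, such that every legal vector $\phi$ satisfies
\[
\form\phi H=\form\phi{H_Z+H_X},\qquad\|H_X\phi\|^2\le O(T^5)\|\phi\|^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:H}, the only off-diagonal entries of $H$ that can be nonzero are
\[
\bra{t,x'}H\ket{t-1,x}=\bra{t-1,x}H\ket{t,x'}=-T(T+1)\bra{x'}G_t\ket x,
\]
where $x$ and $x'$ agree outside the qubits of $G_t$.

Call $a\in\{0,1\}^m$ a \emph{move} if, for some $t$, its label part has exactly two ones, at labels with times $t-1$ and $t$, and its data part vanishes outside the qubits of $G_t$. There are $O(1)$ moves for each $t$. The earlier label assigns values $z$ to the qubits of $G_t$, and the later label assigns values $z'$. Put $c_a=-T(T+1)\bra{z'}G_t\ket z$, and let $H_X$ be the sum over all moves.

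Two legal strings differ by a move $a$ exactly when they form a pair as in the display, and their entry of $H$ is then $c_a$. This proves the identity.

For the bound, expand $\|H_X\phi\|^2=\sum_{a,a'}c_ac_{a'}\form\phi{\sigma_X(a\oplus a')}$. If $a$ and $a'$ share no label, then $a\oplus a'$ flips four label bits and makes every legal string illegal, so the term vanishes. Only $O(T)$ terms remain, each of size $O(T^4)\|\phi\|^2$.
\end{proof}

\subsubsection{Correctness of the Protocol}

Measuring every qubit in the $X$ basis measures $H_X$: an outcome $w\in\{0,1\}^m$ has eigenvalue $h_X(w)=\sum_ac_a(-1)^{a\cdot w}$, which is $O(T^3)$ in absolute value.

\begin{protocol}\label{prot:memory}
In each of $2M$ rounds $\prov$ sends $m$ qubits, which $\ver$ measures one by one as they arrive. In a secret random half of the rounds $\ver$ uses the $Z$ basis and gets $u_1,\dots,u_M$. In the other half it uses the $X$ basis and gets $w_1,\dots,w_M$. Let $S$ list the first $n$ data bits of every legal $u_j$ with time $0$, and let
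\[
\gamma=\frac1M\sum_{j=1}^M\big(h_Z(u_j)+h_X(w_j)\big).
\]
If all $u_j$ are legal, $\gamma\le3\eta^2$ and $|S|\ge K$, then $\ver$ outputs $S$. Otherwise it rejects.
\end{protocol}

\begin{theorem}[Constant Memory Quantum Verifier]\label{thm:memory}
Let $M=\lceil\kappa(KT+T^5/\eta^4)\log(1/\delta)\rceil$. In Protocol~\ref{prot:memory}, each message has $O(n+T)$ qubits, $\ver$ holds one qubit at a time, and the following hold.
\begin{itemize}
\item (Completeness) If $d_H(\dist,\dist_C)\le\eta$, the prover that sends the history state of $\dist$ is accepted with probability at least $1-\delta$, and $S$ is i.i.d.\ from $\dist$.
\item (Soundness) If an i.i.d.\ prover is accepted with probability at least $\delta$, then $S$ is i.i.d.\ from a distribution $\dist^A$ with $d_H(\dist^A,\dist_C)\le5\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\psi$ purify the message, let $\phi$ be its projection onto the legal strings, and let $\e=\|\psi-\phi\|^2=1-\|\phi\|^2$. The function $h_Z$ equals $T(T+1)$ on all legal strings with time $0$, so the decision of $\ver$ does not depend on their data. Hence $S$ is i.i.d.\ from $\dist^A=\dist_{\phi_0}$.

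The honest prover has $\e=0$. A prover accepted with probability at least $\delta$ has $(1-\e)^M\ge\delta$. In both cases
\begin{equation}\label{eq:eps}
\e\le\log(1/\delta)/M,
\end{equation}
which is at most $\eta^4/(\kappa T^5)$. By Lemma~\ref{lem:bases}, $\|H_X\psi\|\le\|H_X\phi\|+O(T^3)\sqrt\e=O(T^{5/2})$, with a constant independent of $\kappa$. Therefore
\[
\big|\E\gamma-\form\phi H\big|=\big|\form\psi{H_X}-\form\phi{H_X}\big|
\le\sqrt\e\,\big(\|H_X\psi\|+\|H_X\phi\|\big)\le\eta^2/2.
\]
The summands of $\gamma$ have size $O(T^3)$ and variance at most $O(T^4)+\|H_X\psi\|^2=O(T^5)$. Fact~\ref{fact:bernstein} with $s=\eta^2/2$ now gives
\begin{equation}\label{eq:estimate}
\Prob\big[\,|\gamma-\form\phi H|>\eta^2\,\big]\le\delta/2.
\end{equation}

\emph{Completeness.} The history state is legal, has $\dist_{\phi_0}=\dist$, and has energy at most $2\eta^2$. By \eqref{eq:estimate}, $\gamma\le3\eta^2$ except with probability $\delta/2$. The count $|S|$ is binomial with mean $M/(T+1)\ge\frac\kappa2K\log(1/\delta)$. By Fact~\ref{fact:bernstein}, it is at least half its mean, and so at least $K$, except with probability $\delta/2$.

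\emph{Soundness.} Since $\ver$ accepts with probability greater than $\delta/2$, \eqref{eq:estimate} forces $\form\phi H\le4\eta^2$. By \eqref{eq:eps}, $\e\le\frac15$. Lemma~\ref{lem:energy} gives $d_H^2(\dist^A,\dist_C)\le20\eta^2/(1-\e)\le25\eta^2$.
\end{proof}

\subsection{Classical Verifier}\label{sec:classical}

\subsubsection{Cryptographic Assumptions}

We use the same primitive as BGU: a two-to-one trapdoor family that has the adaptive hardcore bit property \citep{bcmvv} and is collapsing \citep{unruh}.

\begin{definition}[Claw-Free Family]\label{def:claw}
An efficient classical algorithm, on input $1^\lambda$, samples a description of an efficiently computable function $f$ on $\{0,1\}^{1+\ell}$, together with a trapdoor. Every image $y$ has exactly two preimages $x_0,x_1$, where $x_b$ begins with the bit $b$. For each $y$, all but a negligible fraction of the strings $d\in\{0,1\}^{1+\ell}$ are called \emph{good}, and goodness does not depend on the first bit of $d$. With the trapdoor one can efficiently find $x_0,x_1$ and decide goodness. Every QPT algorithm that is given $f$ satisfies the following.
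\begin{itemize}
\item (Hardcore bit) Let the algorithm output $(x,d)$, and put $y=f(x)$. Its \emph{score} is $(-1)^{d\cdot(x_0\oplus x_1)}$ if $d$ is good, and $0$ otherwise. The expected score is negligible in absolute value.
\item (Collapsing) Let the algorithm hand one of its registers to a challenger, who measures the value of $f$ on it and returns it. The algorithm has negligible advantage in telling whether the challenger also measured the register itself in the $Z$ basis.
\end{itemize}
\end{definition}

Good strings are the standard way to exclude answers such as $d=0$. Definition 2 of BGU omits them, and it implies our hardcore bit property with every string good.

We fix $C,\eta,\delta,K$ and let $\lambda$ grow. The same proof lets $n,T,K,1/\eta$ and $\log(1/\delta)$ grow polynomially with $\lambda$ if the family is secure against algorithms with classical advice.

\begin{protocol}\label{prot:classical}
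Run Protocol~\ref{prot:memory}, replacing each round by the following exchange.
\begin{enumerate}
\item $\ver$ samples and sends $f_1,\dots,f_m$. It keeps their trapdoors and $m$ private fair coins.
\item $\prov$ sends $y_1,\dots,y_m$. Then $\ver$ announces the basis. Write $x_{i,0},x_{i,1}$ for the preimages of $y_i$.
\item In a $Z$ round, $\prov$ sends a preimage of each $y_i$. The outcome $u$ is the string of their first bits. If some preimage is wrong, the outcome counts as illegal.
\item In an $X$ round, $\prov$ sends $d_1,\dots,d_m$. The outcome $w$ has $w_i=d_i\cdot(x_{i,0}\oplus x_{i,1})\bmod2$. If $y_i$ has no preimage or $d_i$ is not good, $w_i$ is the $i$-th coin instead.
\end{enumerate}
\end{protocol}

\subsubsection{The Extracted State}

\begin{lemma}[Extraction]\label{lem:extract}
For every QPT strategy for one round there is a legal vector $\phi=\sum_u\ket u\otimes\phi^u$ with the following properties. A $Z$ round yields each legal string $u$ with probability $\|\phi^u\|^2$. In an $X$ round, with $\e=1-\|\phi\|^2$, every $a\in\{0,1\}^m$ satisfies
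\[
\big|\E(-1)^{a\cdot w}-\form\phi{\sigma_X(a)}\big|\le2\sqrt\e+\negl(\lambda).
\]
\end{lemma}

\begin{proof}
Let $\omega$ consist of the functions, the trapdoors, the coins and $y_1,\dots,y_m$. Purify the prover, and let $\psi$ be its state given $\omega$. After an efficient change of basis, we may assume that it answers a $Z$ round by measuring $m$ answer registers of $\psi$. It answers an $X$ round by an efficient projective measurement. Let $X(a)$ be the observable $(-1)^{a\cdot w}$ of that measurement, so that $X(a)X(a')=X(a\oplus a')$. Let $Z(r)$ apply a Pauli $Z$ to the first qubit of each answer register $i$ with $r_i=1$.

For legal $u$, let $\psi_u$ be the component of $\psi$ in which the answer registers hold correct preimages with first bits $u$. For illegal $u$, let $\psi_u=0$. Put
\[
\psi'=\sum_u\psi_u,\qquad\phi^u=\sum_\omega\sqrt{\Prob[\omega]}\,\ket\omega\otimes X(u)\psi_u.
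\]
Then $\|\phi^u\|^2=\E_\omega\|\psi_u\|^2$, which is the first claim, and $\E_\omega\|\psi-\psi'\|^2=\e$.

Fix $a$. For $r\in\{0,1\}^m$, define
\[
g(r)=(-1)^{a\cdot r}\,\E_\omega\form{\psi'}{Z(r)X(a)Z(r)}
=\sum_{u,u'}(-1)^{r\cdot(a\oplus u\oplus u')}\,\E_\omega\bra{\psi_{u'}}X(a)\ket{\psi_u}.
\]
The value $g(0)$ is within $2\E_\omega\|\psi-\psi'\|\le2\sqrt\e$ of $\E(-1)^{a\cdot w}$. The average of $g(r)$ over $r$ is
\[
\sum_u\E_\omega\bra{\psi_{u\oplus a}}X(a)\ket{\psi_u}=\sum_u\langle\phi^{u\oplus a}|\phi^u\rangle=\form\phi{\sigma_X(a)}.
\]
Every $r$ is at most $m$ bit flips away from $0$. So it suffices to show that $g(r)-g(r')$ is negligible when $r$ and $r'$ differ in a single position $i$.

Consider the following algorithm, which is given $f_i$ without its trapdoor. It samples the other functions, trapdoors and coins, and runs $\prov$ to obtain $y_1,\dots,y_m$ and $\psi$. It measures the single bit that says whether the answer registers hold correct preimages with legal first bits. This needs no trapdoor. If they do not, it gives up. Otherwise it applies $Z(r)$, and now holds the unnormalized state $Z(r)\psi'$. At this point register $i$ may or may not be measured. Finally the algorithm computes the prover's answer to an $X$ round.

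Let $A_0$ and $A_1$ be the expectations of $(-1)^{a\cdot w}$ without and with the measurement of register $i$, where giving up counts as $0$. That register is supported on $x_{i,0}$ and $x_{i,1}$, whose first bits differ. Measuring it therefore affects the rest of the run like a Pauli $Z$ applied to its first qubit with probability $\frac12$. Hence
\[
A_0=(-1)^{a\cdot r}g(r),\qquad A_1=(-1)^{a\cdot r}\,\frac{g(r)+(-1)^{a_i}g(r')}2.
\]

\emph{Case $a_i=0$.} The algorithm can compute $a\cdot w$ from its own trapdoors. Let it output this bit, or a random bit if it gave up. At the point of the optional measurement, let it hand register $i$ to the collapsing challenger. Measuring $f_i$ does not disturb the state, since the value is certainly $y_i$. So $|g(r)-g(r')|=2|A_0-A_1|$ is negligible by collapsing.

\emph{Case $a_i=1$.} Let the algorithm measure register $i$ itself and obtain a preimage $x$ of $y_i$. It outputs $(x,d)$, where $d$ is $d_i$ with $\sum_{j\ne i}a_jw_j$ added to its first bit. If it gave up, it outputs any pair in which the first bit of $d$ is random, for an expected score of $0$. If $d_i$ is good, the score is $(-1)^{a\cdot w}$, because $x_{i,0}\oplus x_{i,1}$ begins with $1$. If $d_i$ is not good, the score is $0$, and so is the average of $(-1)^{a\cdot w}$ over the $i$-th coin. The expected score is thus $A_1$. So $|g(r)-g(r')|=2|A_1|$ is negligible by the hardcore bit property.
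\end{proof}

\subsubsection{Completeness and Soundness}

\begin{theorem}[Classical Verifier]\label{thm:classical}
Let $M=\lceil\kappa(KT+T^6/\eta^4)\log(1/\delta)\rceil$. In Protocol~\ref{prot:classical}, the verifier and all messages are classical, and the following hold.
\begin{itemize}
\item (Completeness) There is a QPT prover, using one copy of $\psi_\dist$ per round, that for every $\dist$ never produces an illegal outcome and yields samples i.i.d.\ from $\dist$. If $d_H(\dist,\dist_C)\le\eta$ and $\lambda$ is large enough, it is accepted with probability at least $1-\delta$.
\item (Soundness) For every i.i.d.\ QPT prover and all large enough $\lambda$, if the prover is accepted with probability at least $\delta$, then $S$ is i.i.d.\ from a distribution $\dist^A$ with $d_H(\dist^A,\dist_C)\le5\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
The honest prover prepares the history state $\phi=\sum_u\alpha_u\ket u$. It extends qubit $i$ by $\ell$ qubits in uniform superposition, evaluates $f_i$, and measures the image $y_i$. This leaves
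\[
\sum_u\alpha_u\ket{x_{1,u_1}}\cdots\ket{x_{m,u_m}},
\]
which it measures in the announced basis. In a $Z$ round the preimages are correct, and $u$ has probability $|\alpha_u|^2$. In an $X$ round the answer $(d_1,\dots,d_m)$ has amplitude
\[
\pm2^{-m(1+\ell)/2}\sum_u\alpha_u(-1)^{u\cdot\tilde w},\qquad\tilde w_i=d_i\cdot(x_{i,0}\oplus x_{i,1}).
\]
Once the last $\ell$ bits of each $d_i$ are fixed, the first bits correspond bijectively to $\tilde w$. So those last bits are uniform, and $\tilde w$ is distributed as an $X$ measurement of $\phi$. All $d_i$ are therefore good, and $w=\tilde w$, except with negligible probability. Thus $|\E\gamma-\form\phi H|\le\eta^2/2$ for large $\lambda$.

For a prover accepted with probability at least $\delta$, take $\phi$ and $\e$ from Lemma~\ref{lem:extract}. As before \eqref{eq:eps} holds, so $\e\le\eta^4/(\kappa T^6)$. By Lemmas~\ref{lem:bases} and \ref{lem:extract}, for large $\lambda$,
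\[
\big|\E\gamma-\form\phi H\big|\le\big(2\sqrt\e+\negl(\lambda)\big)\sum_a|c_a|\le\eta^2/2.
\]

In both cases the legal $Z$ outcomes have exactly the probabilities given by $\phi$, so $S$ is i.i.d.\ from $\dist_{\phi_0}$ as before. The summands of $\gamma$ have size $O(T^3)$ and variance $O(T^6)$, so Fact~\ref{fact:bernstein} gives \eqref{eq:estimate}. The last two paragraphs of the proof of Theorem~\ref{thm:memory} now apply unchanged.
\end{proof}

\section{Future Work}

Like the corresponding theorems of BGU, Theorems~\ref{thm:memory} and \ref{thm:classical} concern i.i.d.\ provers. The energy in Lemma~\ref{lem:energy} is linear in the density matrix, which may help in removing this assumption at little cost. We have also kept the exactly two-to-one functions of BGU. The known construction from learning with errors gives a noisy version of them \citep{bcmvv}, which we have not treated. Finally, it would be interesting to know whether a verifier that uses only two global bases can match the $\eta^{-2}$ dependence of Theorem~\ref{thm:quantum}.

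\end{document}
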